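# Sharp Stability Limit of Affine Orderings of Chebyshev Steps in Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chebyshev steps accelerate gradient descent without momentum, but a poor ordering of the steps amplifies rounding errors and noise. In their study of deep-unfolded gradient descent, Takabe and Wadayama choose the ordering from the affine (linear congruential) permutations. We determine how stable such an ordering can be. For $T$ steps and condition number $\kappa$, let $N=\min\{T,\sqrt\kappa\}$. We first prove that the smallest error amplification among affine orderings is $\exp\Theta(\log^2N)$, so that none of them is polynomially stable. For arithmetic progressions with $T\le\sqrt\kappa$, a continued-fraction formula gives the logarithm of the amplification up to absolute constants. Next, we prove that the pattern most often found by their numerical search is, for large $T$, an exact minimizer of their criterion, although it is exponentially unstable when $\kappa>3$. Finally, we show that reflecting the index at the ends of its range, instead of wrapping it around, restores polynomial stability.

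## I. Introduction

On a quadratic function, gradient descent (GD) attains the accelerated convergence rate if its step sizes are the reciprocals of Chebyshev nodes [2]. Takabe and Wadayama [1] proposed these *Chebyshev steps* as an explanation of the step sizes learned by deep unfolding. In exact arithmetic, the order of the $T$ steps has no effect on the output. In the presence of errors it matters, because an error is multiplied by all the steps that follow it.

To select an order, [1, App. F] searches the index sequences
$$
j_{t+1}\equiv a j_t+b \pmod T,\qquad j_0=c\in\{0,\dots,T-1\}, \tag{1}
$$
where $T$ is a power of two, $a\equiv1 \pmod 4$, and $b$ is odd. We call these *affine orders*. The family ranges from sorted orders to low-discrepancy and pseudorandom ones. The search minimizes the size of the intermediate iterates, and nine of the twelve triples in [1, Table I] are $(a,b,c)=(1,T/2+1,T/2-1)$.

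To see what can go wrong, consider the end of that order. It alternates between steps close to the largest one and steps close to the optimal constant step. Each such pair multiplies an error along the top eigenvector by about $(\kappa-1)^2/(\kappa+1)$, which exceeds one when $\kappa>3$. One might hope that a different triple avoids this effect.

We therefore ask: *how stable can an affine order be?* The answer has four parts.

- The best affine order amplifies errors by $\exp\Theta(\log^2N)$, where $N=\min\{T,\sqrt\kappa\}$. The lower bound covers every triple $(a,b,c)$.
- For $a=1$ and $T\le\sqrt\kappa$, the continued fraction of $b/T$ determines the logarithm of the amplification up to absolute constants.
- For fixed $\kappa$ and large $T$, the triple $(1,T/2+1,T/2-1)$ minimizes the criterion of [1] among all $T!$ orders. For $\kappa>3$, its error amplification is exponential in $T$.
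- The obstruction comes from the wrap-around in (1). A folded version of the recursion achieves amplification $N^{O(1)}$.

**Related works:** Lebedev and Finogenov [3] constructed a stable recursive order. Agarwal, Goel, and Zhang [4] bounded all its consecutive products by $\kappa$, and its reversal has recently been used in nonconvex optimization [5]. Step sizes generated by a golden-ratio rotation appear in [6], where the asymptotic rate is studied. To our knowledge, the stability of (1) has not been analyzed. General discrepancy lower bounds cannot settle it, since they also apply to the stable order of [3].

Our lower bound adapts the Riesz-product method that Halász [7] used in discrepancy theory. Our analysis of folded orders follows the block decomposition and cotangent-sum approach to the products $\prod|2\sin\pi t\alpha|$ due to Lubinsky [8]. The contrast between symmetric and asymmetric logarithmic singularities over rotations is also familiar from the theory of mixing flows [9].

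## II. Chebyshev steps and affine orders

Let $\boldsymbol A$ be Hermitian positive definite with extreme eigenvalues $\lambda_1<\lambda_n$, and let $\kappa=\lambda_n/\lambda_1$. The Chebyshev steps, in increasing order, are
$$
\gamma_j=\Big[\frac{\lambda_n+\lambda_1}2+\frac{\lambda_n-\lambda_1}2\cos\theta_j\Big]^{-1},\qquad \theta_j=\frac{(2j+1)\pi}{2T},\quad 0\le j<T .
$$
An *order* is a permutation $(j_t)_{t=0}^{T-1}$ of the indices. As in [1], it is repeated with period $T$. We consider the perturbed iteration
$$
\boldsymbol x^{(t+1)}=(\boldsymbol I-\gamma_{j_t}\boldsymbol A)\boldsymbol x^{(t)}+\boldsymbol\xi^{(t+1)} .
$$
The error $\boldsymbol\xi^{(u)}$ contributes $Q_{u,v}(\boldsymbol A)\boldsymbol\xi^{(u)}$ to $\boldsymbol x^{(v)}$, where
$$
Q_{u,v}(\lambda)=\prod_{u\le t<v}(1-\gamma_{j_t}\lambda).
$$
We call $[u,v)$ a *window*. With $\|\cdot\|$ the maximum norm on $[\lambda_1,\lambda_n]$, define
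$$
\rho_{\rm win}=\max_{u\le v}\|Q_{u,v}\|,\qquad
\rho_{\rm temp}=\max_{1\le v\le T}\|Q_{0,v}\|,\qquad
\rho_{\rm out}=\max_{0\le u\le T}\|Q_{u,T}\| .
$$
The first is the worst amplification of an error, and it is our main object. The second is the criterion of [1]. The third is the amplification seen in the output of one period.

Put $\sigma=(\kappa+1)/(\kappa-1)=\cosh\tau$ with $\tau>0$, and write $\lambda=\frac12(\lambda_n-\lambda_1)(\sigma+\cos\phi)$ with $\phi\in[0,\pi]$. Then
$$
|1-\gamma_j\lambda|=\frac{|\cos\theta_j-\cos\phi|}{\sigma+\cos\theta_j},\qquad
|Q_{0,T}(\lambda)|=\frac{|\cos T\phi|}{\cosh T\tau}. \tag{2}
$$
A full period has norm less than one, so only windows shorter than $T$ matter for $\rho_{\rm win}$.

Except in Theorem 4.2, we assume $T\ge4$ and $\kappa\ge16$. Then $2/\sqrt\kappa\le\tau\le3/\sqrt\kappa$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants. The largest step alone shows that every order satisfies
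$$
\rho_{\rm win}\ge\frac{1+\cos(\pi/2T)}{\sigma-\cos(\pi/2T)}\asymp N^2,\qquad \rho_{\rm win}\ge9. \tag{3}
$$

We write $e(x)=\exp(2\pi\mathrm ix)$. For a $T$-periodic sequence $F$, its mean over a period is $\mathsf M F$, and $\hat F(\omega)=\mathsf M[F(t)e(-\omega t)]$ for $\omega\in T^{-1}\mathbb Z$.

## III. Theoretical analysis

The analysis has three stages: (i) a bound on $\rho_{\rm win}$ produces a bounded sequence whose Fourier coefficients can be estimated, (ii) for $a=1$, each convergent of $b/T$ gives one large coefficient, and these contributions add up, and (iii) no other multiplier removes them.

### A. Window products and Fourier coefficients

We begin with the reflection construction from queueing theory, known as Lindley's recursion.

**Lemma 3.1.** *Let $F:\mathbb Z\to\mathbb R$ be $T$-periodic, and suppose that its sum over every window is at most $\Lambda$. Then there are $T$-periodic sequences $S$ and $E$ such that*
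$$
F(t)=S(t+1)-S(t)-E(t),\qquad 0\le S\le\Lambda,\qquad E\ge0,\qquad \mathsf ME=-\mathsf MF .
$$

*Proof.* Let $S(t)=\sup_{u\le t}\sum_{u\le i<t}F(i)$. Then $0\le S\le\Lambda$ and $S(t+1)=\max\{0,S(t)+F(t)\}$. Define $E$ by the stated identity and take means. ∎

We mainly apply the lemma at the top eigenvalue. Let
$$
f(j)=\log|1-\gamma_j\lambda_n|,\qquad F(t)=f(j_t),\qquad f_h=\frac1T\sum_{j=0}^{T-1}f(j)e(-hj/T).
$$
The window sums of $F$ are at most $\log\rho_{\rm win}$, and (2) gives $-\tau\le\mathsf MF\le0$.

**Lemma 3.2.** *For $1\le|h|\le3T/4$, we have $|f_h|\asymp\log(2|h|)/|h|$.*

Appendix A contains the proof. The factor $\log(2|h|)$ appears because reduction modulo $T$ makes the largest step a neighbor of the smallest one. A symmetric logarithmic singularity would give only $1/|h|$.

### B. Arithmetic orders

Let $a=1$, so that $j_t\equiv c+bt$. In this subsection, $T$ need not be a power of two, and $0<b<T$ is coprime to $T$. Write
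$$
b/T=[0;w_1,\dots,w_r],\qquad w_r\ge2,
$$
and let $1=q_0\le q_1<\dots<q_r=T$ be the denominators of the convergents.

**Proposition 3.3.** *There is an absolute constant $C$ such that, for every $u$ and $1\le L<T$,*
$$
\log\|Q_{u,u+L}\|\le-\tau L+C\sum_{k:\,q_k\le L}\big(w_{k+1}\log(2q_k)+\log N\big).
$$

This is proved in Appendix B. When $T\le\sqrt\kappa$, the resulting bound on $\rho_{\rm win}$ is sharp for every $b$.

**Theorem 3.4.** *If $T\le\sqrt\kappa$, every arithmetic order satisfies*
$$
\log\rho_{\rm win}\asymp\sum_{k=0}^{r-1}w_{k+1}\log(2q_k). \tag{4}
$$

The idea of the lower bound is as follows. The frequency $q_k$ of $f$ becomes a time frequency of size about $1/q_{k+1}$. After summation in time, its amplitude is about $q_{k+1}|f_{q_k}|\asymp w_{k+1}\log(2q_k)$. A Riesz product shows that a fixed fraction of the sum of these amplitudes is attained on a single window. Appendices C and D give the full argument.

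### C. General affine orders

For the recursion (1), let $m=T/\gcd(a-1,T)$. This is the multiplicative order of $a$ modulo $T$. The following is our main result.

**Theorem 3.5.** *Let $T$ be a power of two. Every affine order satisfies*
$$
\log\rho_{\rm win}\gtrsim\min\{m,N\}^{1/4}\log^2N. \tag{5}
$$
*Moreover,*
$$
\min_{a,b,c}\ \log\rho_{\rm win}\asymp\log^2N. \tag{6}
$$

The proof, in Appendix E, separates two cases. For small $m$, the order interleaves $m$ arithmetic progressions, and the Riesz product still applies. For large $m$, a suitable function of the steps has uncorrelated values, and its window sums fluctuate like a random walk. The upper bound combines Proposition 3.3 with a theorem of Niederreiter [10]: *for every power of two $T$, there is an odd $b$ such that the partial quotients of $b/T$ are bounded by $3$.*

Thus, when $T\ge\sqrt\kappa$, the best affine order can lose $\Theta(\log^2\kappa)$ bits of accuracy to a single perturbation. The recursive order loses $\Theta(\log\kappa)$, by (3) and [4]. The full-order multipliers $a\equiv5\pmod 8$ have $m=T/4$ and are much worse. For $a=1$, the lower bounds use only the eigenvalue $\lambda_n$, so the amplification occurs for every matrix with the given extreme eigenvalues.

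## IV. Comparison with the permutation search

We now relate these results to the criterion $\rho_{\rm temp}$ and to the numerical findings of [1].

### A. Intermediate iterates and output errors

For moderate $T$, small intermediate iterates force a large error amplification at the output. The range below includes periods long enough to reduce the initial error by a factor $O(\kappa^{-2})$.

**Corollary 4.1.** *Let $T\le\sqrt\kappa\log\kappa$ be a power of two, and let $N$ exceed a sufficiently large absolute constant. Every affine order satisfies*
$$
\log\big(\max\{1,\rho_{\rm temp}\}\,\rho_{\rm out}\big)\gtrsim\log^2N .
$$
*In particular, every affine order that minimizes $\rho_{\rm temp}$ has $\log\rho_{\rm out}\gtrsim\log^2N$.*

*Proof.* Put $Z=\max\{1,\rho_{\rm temp}\}\rho_{\rm out}$. A window that crosses the end of a period has norm at most $Z$. For $0\le u\le v\le T$, we have $Q_{u,v}Q_{0,T}=Q_{0,v}Q_{u,T}$. By (2), it follows that $|Q_{u,v}|\le Z\cosh T\tau$ at the $T+1$ points $\phi=i\pi/T$. Interpolation at these points has Lebesgue constant at most $1+\frac2\pi\log(T+1)$ [11, Thm. 15.2]. Since $\cosh T\tau\le N^6$, we obtain $\rho_{\rm win}\le N^{O(1)}Z$, and (5) gives the first claim.

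The triple $(1,1,0)$ takes the steps in increasing order. For each $\lambda$, the factors of modulus greater than one then come last. The largest nonempty initial product is therefore the first or the last one, and both are less than one in modulus. Hence every minimizer has $\rho_{\rm temp}<1$. ∎

### B. The tabulated pattern

The next theorem explains the triple that dominates [1, Table I].

**Theorem 4.2.** *Fix $\kappa>1$. For every sufficiently large power of two $T$, the triple $(1,T/2+1,T/2-1)$ minimizes $\rho_{\rm temp}$ among all $T!$ orders, with*
$$
\rho_{\rm temp}=\frac{1+\sin(\pi/2T)}{\sigma+\sin(\pi/2T)} .
$$
*If $\kappa>3$, it also satisfies $\rho_{\rm out}\ge\exp(\eta T)$ for some $\eta=\eta(\kappa)>0$.*

The first step of this order is the best single Chebyshev step. A potential-theoretic comparison shows that no longer initial product has a larger norm. See Appendix F.

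## V. Application to folded orders

Lemma 3.2 suggests removing the wrap-around. For $0<b<2T$ coprime to $2T$, define the *folded order* by
$$
\gamma_{j_t}=\Big[\frac{\lambda_n+\lambda_1}2+\frac{\lambda_n-\lambda_1}2\cos\frac{(2t+1)b\pi}{2T}\Big]^{-1},\qquad 0\le t<T. \tag{7}
$$
This is an order because multiplication by $b$ permutes the odd residues modulo $4T$, taken up to sign. Equivalently, one runs $j\mapsto j+b$ modulo $2T$ from $(b-1)/2$ and reads an index $j\ge T$ as $2T-1-j$. For example, $T=8$ and $b=7$ give $(3,5,1,7,0,6,2,4)$.

**Theorem 5.1.** *If the partial quotients of $b/(2T)$ are at most $K$, the folded order satisfies $\rho_{\rm win}\le N^{C_K}$, where $C_K$ depends only on $K$. In particular, for every power of two $T$ there is a $b$, independent of $\kappa$, for which $\log\rho_{\rm win}\asymp\log N$.*

The proof is in Appendix G. By (3), this order of magnitude of $\log\rho_{\rm win}$ is optimal among all permutations.

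## VI. Concluding remarks

We determined the stability limit of affine orders of the Chebyshev steps. Their best error amplification is $\exp\Theta(\log^2N)$, and for arithmetic orders it is governed by a continued fraction. Minimizing the intermediate iterates does not control this amplification. Folding the recursion removes one logarithm from the exponent.

Our constants are not optimized, so the lower bounds make no quantitative claim about the short periods $T\le32$ used in [1]. It remains open to find the leading constant in (6), and to decide whether folded orders can attain the lower bound $N^2$ in (3).

## Appendix A. Proof of Lemma 3.2

Since $|f_h|=|f_{-h}|=|f_{T-h}|$, we may assume $1\le h\le T/2$. By (2), $f(j)$ is the value at $\theta_j$ of $\log\frac{1-\cos\theta}{\sigma+\cos\theta}$. The derivative of this function lies between $\cot(\theta/2)$ and $2/\sin\theta$. The differences $d_j=f(j)-f(j-1)$, $1\le j<T$, therefore satisfy
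$$
0<d_j\lesssim\frac1{\min\{j,T-j\}},\qquad d_j\gtrsim\frac1j\quad(j\le T/2).
$$
Summation by parts gives
$$
T\big(1-e(-h/T)\big)f_h=\sum_{j=1}^{T-1}d_j\big(e(-hj/T)-1\big). \tag{8}
$$
Here $T|1-e(-h/T)|\asymp h$. The modulus of the right side is
$$
\lesssim\sum_{j\le T/2}j^{-1}\min\{1,hj/T\}\lesssim\log(2h).
$$

All terms on the right of (8) have nonpositive real part. Its modulus is thus $\gtrsim\sum_{j\le J_1}j^{-1}\sin^2(\pi hj/T)$, where $J_1=\lfloor T/2\rfloor$. The Dirichlet kernel formula gives
$$
s_J:=\sum_{j=1}^J\sin^2(\pi hj/T)\ge\frac J2-\frac T{8h}\ge\frac J8\qquad\text{for }J\ge\frac T{3h}.
$$
Since $J_1\ge T/3$, another summation by parts yields
$$
\sum_{j\le J_1}\frac{\sin^2(\pi hj/T)}j=\frac{s_{J_1}}{J_1}+\sum_{J<J_1}\frac{s_J}{J(J+1)}\gtrsim\log(2h).\qquad∎
$$

## Appendix B. Proof of Proposition 3.3

Let $\alpha=[0;w_1,\dots,w_r]$ have convergents $p_k/q_k$, and put $\delta_k=q_k\alpha-p_k$. Here and below we use four standard facts; see [12, Ch. 2] and [13].

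- **(F1)** For $k<r$, we have $w_{k+1}q_k\le q_{k+1}\le(w_{k+1}+1)q_k$ and $1/(2q_{k+1})\le|\delta_k|\le1/q_{k+1}$. Consecutive denominators are coprime, and $q_{k+2}\ge2q_k$.
- **(F2)** Any $q_{k+1}$ consecutive points of an orbit $x+t\alpha$ are $|\delta_k|$-separated modulo one.
- **(F3)** A window shorter than $q_r$ can be cut greedily into consecutive blocks, with at most $w_{k+1}$ blocks of length $q_k$ at level $k$. The blocks of levels at most $k$ form a window shorter than $q_{k+1}$.
- **(F4)** (Denjoy–Koksma.) If $g$ is $1$-periodic with variation $V$ over a period, then $|\sum_{t<q_k}g(x+t\alpha)-q_k\int_0^1g|\le V$.

Take $\alpha=b/T$. The points $x_t=(j_t+\frac12)/T$ form an orbit. By (2),
$$
\log|1-\gamma_{j_t}\lambda|=g_1(x_t)+g_2(x_t)-\tau,
$$
where
$$
g_1(x)=\log|2\cos\pi x-2\cos\phi|,\qquad g_2(x)=-2\log|1+e^{-\tau+\mathrm i\pi x}|.
$$
Both functions have integral zero on $[0,1)$, and we extend them periodically.

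Consider a block of length $q=q_k$. The set where $|2\cos\pi x-2\cos\phi|<\varepsilon$ has measure $O(\sqrt\varepsilon)$, uniformly in $\phi$. Hence
$$
\max\{g_1,-2\log q\}\ \text{ has integral }O(1/q)\text{ and variation }O(\log2q). \tag{9}
$$
The function $\min\{g_2,2\log q\}$ has nonpositive integral and variation $O(\log 2q)$. By (F4), the sum of these two functions over the block is at most $O(\log2q)$.

It remains to bound the excess $(g_2-2\log q_k)_+$ over the blocks of level $k$. We have
$$
|1+e^{-\tau+\mathrm i\pi x}|\ge\max\{1-x,\kappa^{-1/2}\},\qquad 1-x_t\ge\frac1{2T}.
$$
The point nearest to $1$ thus contributes at most $2\log(2N)$. By (F1)–(F3), the $i$th of the remaining points has $1-x_t\ge i/(2q_{k+1})$. Together they contribute at most
$$
2\sum_{i\ge1}\log^+\frac{2q_{k+1}}{iq_k}\le\frac{4q_{k+1}}{q_k}\le8w_{k+1}.
$$
Summing over the levels proves the proposition. ∎

## Appendix C. A Riesz-product estimate

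This appendix covers both the affine orders and the arithmetic orders of arbitrary period. For the latter, $m=1$.

Iterating the recursion gives
$$
j_{t+i}\equiv a^ij_t+b(1+a+\dots+a^{i-1})\pmod T. \tag{10}
$$
For $a\equiv1\pmod4$, the sum in parentheses has the same $2$-adic valuation as $i$. Therefore $a^i\equiv1\pmod T$ exactly when $m\mid i$. Moreover, $j_{t+m}\equiv j_t+T\alpha$, where $\alpha\in(0,1)$ has reduced denominator $T/m$. We use the notation of Appendix B for this $\alpha$, so that $q_r=T/m$.

Put $\chi_h(t)=e(hj_t/T)$, so that $F=\sum_{h\bmod T}f_h\chi_h$. Call $(h,\omega)\in\mathbb Z\times T^{-1}\mathbb Z$ *matched* if $m\omega\equiv h\alpha\pmod1$. Matched pairs form an additive group. Since $\chi_h(t+m)=e(h\alpha)\chi_h(t)$, we have $\hat\chi_h(\omega)=0$ unless $(h,\omega)$ is matched.

**Lemma C.1.** *Suppose that $M=m^2$, or that $M=1$ and $q_k$ is odd. Then $(h_k,\omega_k)=(Mq_k,M\delta_k/m)$ is matched, and $|\hat\chi_{h_k}(\omega_k)|\ge m^{-1/2}$.*

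*Proof.* The pair is matched by the definition of $\delta_k$.

Since $m(a-1)\equiv0\pmod T$, the sequence $\chi_m$ is a pure exponential. Its frequency $\nu$ satisfies $m\nu\equiv m\alpha\pmod1$. Hence $\chi_{m^2q_k}=\chi_m^{mq_k}$ is a pure exponential of frequency $m\delta_k$. This proves the case $M=m^2$, which includes $m=1$.

Now let $m>1$, let $h$ be odd, and let $(h,\omega)$ be matched. By (10), and because $j_t$ runs through all residues, $\mathsf M[\chi_h(t+i)\overline{\chi_h(t)}]$ vanishes unless $m\mid i$. For $i=lm$, it equals $e(lh\alpha)$. Thus
$$
|\hat\chi_h(\omega)|^2=\frac1T\sum_{l=0}^{T/m-1}e\big(l(h\alpha-m\omega)\big)=\frac1m.\qquad∎
$$

**Lemma C.2.** *Let $S$ be $T$-periodic with $0\le S\le\Lambda$, and let $H\le3T/4$. Suppose that every matched pair with $0<|h|\le H$ satisfies*
$$
\big|(e(\omega)-1)\hat S(\omega)-f_h\hat\chi_h(\omega)\big|\le\frac{|f_h|}{2\sqrt m}. \tag{11}
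$$
*Fix $M\in\{1,m^2\}$. Let $\mathcal K$ be a set of indices $k<r$ covered by Lemma C.1, with $q_{k+1}\ge2M$ and $\frac32Mq_k\le H$. Then*
$$
\sum_{k\in\mathcal K}w_{k+1}\log(2Mq_k)\lesssim\frac{M^2\log(2m)}{\sqrt m}\,\Lambda .
$$

*Proof.* Write $\ell_k=\log(2h_k)$. By (F1), $|\omega_k|\le M/(mq_{k+1})\le\frac12$. Lemmas 3.2 and C.1, together with (11), give
$$
|\hat S(\omega_k)|\ge\frac{|f_{h_k}|}{4\pi\sqrt m\,|\omega_k|}\gtrsim\frac{\sqrt m}{M^2}\,w_{k+1}\ell_k . \tag{12}
$$

Let $B=B_0\sqrt m$, where $B_0\ge10$ is an absolute constant chosen below. Split $\mathcal K$ into residue classes modulo $2\lceil\log_2B\rceil+1$, and fix one class $\mathcal C$. If $k'$ comes $i\ge1$ places after $k$ in $\mathcal C$, then (F1) gives
$$
q_{k'}\ge B^iq_{k+1},\qquad h_{k'}\ge B^ih_k,\qquad|\omega_{k'}|\le2B^{-i}|\omega_k| .
$$

Consider a signed sum $(h,\omega)$ of distinct pairs $(h_l,\omega_l)$, $l\in\mathcal C$, with smallest index $k$ and largest index $k'$. It is matched, and both $|h|/h_{k'}$ and $|\omega/\omega_k|$ lie in $[\frac12,\frac32]$. In particular, $0<|h|\le H$ and $0<|\omega|\le\frac34$. If $k'$ is $i\ge1$ places after $k$, then (11) and Lemma 3.2 yield
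$$
|\hat S(\omega)|\lesssim\frac{\ell_{k'}}{h_{k'}|\omega_k|}\lesssim\frac m{M^2}\,\ell_{k'}B^{-i}. \tag{13}
$$

Define
$$
R(t)=\prod_{k\in\mathcal C}\big(1+\cos(2\pi\omega_kt+\varphi_k)\big),
$$
with the phases chosen so that $\mathsf M[S(t)\cos(2\pi\omega_kt+\varphi_k)]=|\hat S(\omega_k)|$. Then $R\ge0$. Also $\mathsf MR=1$, because no nonempty signed sum of the frequencies is an integer.

Expand $R$ into exponentials. The terms with extreme indices $k<k'$, lying $i$ places apart, have total absolute coefficient $2^{i-1}$. Using $\mathsf MS\ge0$, (12), and (13), we obtain absolute constants $C_1,C_2>0$ such that
$$
\Lambda\ge\mathsf M[SR]\ge\frac{\sqrt m}{C_1M^2}\sum_{k\in\mathcal C}w_{k+1}\ell_k-\frac{C_2\,m}{BM^2}\sum_{k\in\mathcal C}\ell_k .
$$
For $B_0\ge2C_1C_2$, the second term is at most half of the first. Summing over the $O(\log2m)$ classes completes the proof. ∎

## Appendix D. Proof of Theorem 3.4

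Let $\Sigma$ be the sum in (4). Proposition 3.3 and $r\lesssim\log T$ give $\log\rho_{\rm win}\lesssim\Sigma+\log^2T$. By (F1),
$$
\log^2q_{k+1}-\log^2q_k\le\log(2w_{k+1})\big(\log(2w_{k+1})+2\log q_k\big)\lesssim w_{k+1}\log(2q_k).
$$
Summation shows that $\log^2T\lesssim\Sigma$, which proves the upper bound.

For the lower bound, define a periodic $S$ by $S(t+1)-S(t)=F(t)-\mathsf MF$ and $\min S=0$. Since $T|\mathsf MF|\le T\tau\le3$, we have $S\le\log\rho_{\rm win}+3$. Here $m=1$, and the left side of (11) vanishes for $0<|h|\le H=3T/4$.

Because $w_r\ge2$, every $k<r$ has $q_k\le T/2$. Lemma C.2 therefore covers all $k<r$, except $k=0$ when $w_1=1$. That term equals $\log2$. Hence $\Sigma\lesssim\log\rho_{\rm win}+1$, and (3) absorbs the additive constant. ∎

## Appendix E. Proof of Theorem 3.5

*Upper bound.* Take $a=1$ and the value of $b$ from [10]. Proposition 3.3 gives
$$
\log\|Q_{u,u+L}\|\le C\log(2L)\log(2LN)-\tau L\qquad(1\le L<T).
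$$
For $L\le N^2$, this is $O(\log^2N)$. For $N^2<L<T$, we have $N=\sqrt\kappa$ and $\tau L\ge2\sqrt L$, so it is bounded above by a constant.

For the lower bound, put $\Lambda=\log\rho_{\rm win}$ and $Y=\log N$. By (3), we may assume that $N$ exceeds any fixed absolute constant.

*Case 1: $m\le N^{1/100}$.* We may assume $\Lambda\le m^{1/4}Y^2$, since otherwise (5) holds. Apply Lemma 3.1 to $F$. Then
$$
(e(\omega)-1)\hat S(\omega)=\hat F(\omega)+\hat E(\omega),\qquad|\hat E(\omega)|\le\tau\le3/N.
$$

Let $(h,\omega)$ be matched, with $0<|h|\le H:=\sqrt N$. There are $m-1$ other indices $h'\in(-T/2,T/2]$ matched with $\omega$. They are congruent to $h$ modulo $T/m\ge N^{0.99}$, so $|h'|\ge N^{0.99}/2$. By Lemma 3.2, the left side of (11) is $O(N^{-0.9})$, while its right side is $\gtrsim N^{-0.51}$. Thus (11) holds.

Consider any $k$ with $q_k\le N^{2/5}$; it satisfies $k<r$. Either $q_{k+1}<2m^2$, or Lemma C.2 with $M=m^2$ gives $w_{k+1}\lesssim m^4\Lambda$. In both cases $w_{k+1}+1\le N^{1/10}$.

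It follows that
$$
\mathcal I=\{k:N^{1/10}\le q_k\le N^{2/5}\}
$$
consists of at least two consecutive indices, the first of which has $q_k\le N^{1/5}$. Therefore
$$
\sum_{k\in\mathcal I}\log(2w_{k+1})\ge Y/5. \tag{14}
$$

Consecutive denominators are coprime, so at least a third of the indices in $\mathcal I$ have odd $q_k$. Apply Lemma C.2 to these indices with $M=1$, and to all of $\mathcal I$ with $M=m^2$. This gives
$$
|\mathcal I|\lesssim\frac{\log(2m)}{\sqrt m}\cdot\frac\Lambda Y,\qquad\sum_{k\in\mathcal I}w_{k+1}\lesssim m^4\,\frac\Lambda Y .
$$
Now insert $\log(2w)\le\log(2m^5)+w/m^5$ into (14). We obtain
$$
Y\lesssim\Big(\frac{\log^2(2m)}{\sqrt m}+\frac1m\Big)\frac\Lambda Y\lesssim m^{-1/4}\,\frac\Lambda Y,
$$
which is (5).

*Case 2: $m>N^{1/100}$.* Average $\log|1-\gamma_{j_t}\lambda|$ over $\phi\in[0,\pi]$ with the probability densities $(1\pm\cos2\phi)/\pi$. By the classical expansion
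$$
\log|2\cos\theta-2\cos\phi|=-\sum_{l\ge1}\frac2l\cos l\theta\cos l\phi,
$$
the averages are
$$
F^\pm(t)=-\log(2\sigma+2\cos\theta_{j_t})\mp\tfrac12X(t),\qquad X(t)=\cos2\theta_{j_t}.
$$
Their window sums are at most $\Lambda$. Their means equal $-T^{-1}\log(2\cosh T\tau)\ge-4/N$. Applying Lemma 3.1 to both and subtracting, we get
$$
X(t)=\tilde S(t+1)-\tilde S(t)-\tilde E(t),\qquad|\tilde S|\le\Lambda,\qquad\mathsf M|\tilde E|\le8/N.
$$
This identity also gives $|\tilde E|\le1+2\Lambda$. Hence $\mathsf M\tilde E^2\le8(1+2\Lambda)/N$.

The sequence $X$ is a linear combination of $\chi_1$ and $\chi_{-1}$, with $\mathsf MX^2=\frac12$. For $0<i<m$, we have $a^i\not\equiv\pm1\pmod T$. By (10), it follows that $\mathsf M[X(t)X(t+i)]=0$.

Sum the identity over $L=\lfloor\min\{m,N^{2/3}\}\rfloor$ consecutive times, and take the root mean square over the starting time. The result is
$$
\sqrt{L/2}\le2\Lambda+L\sqrt{8(1+2\Lambda)/N}.
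$$
Thus $\Lambda\gtrsim\min\{\sqrt L,N/L\}=\sqrt L\gtrsim\min\{m,N\}^{1/3}$. Since $\min\{m,N\}>N^{1/100}$, this implies (5). ∎

## Appendix F. Proof of Theorem 4.2

**Lemma F.1.** *For $0\le\vartheta\le\pi/2$, let $J_\vartheta=[0,\vartheta]\cup[\pi/2,\pi/2+\vartheta]$. The function*
$$
U(\phi)=\int_{J_\vartheta}\log|2\cos\theta-2\cos\phi|\,d\theta
$$
*attains its maximum at $\phi=\pi$.*

*Proof.* Put $\beta=\pi/2-\vartheta$. On the circle $\mathbb R/2\pi\mathbb Z$, the complement of $\pm J_\vartheta$ is, up to endpoints,
$$
G=\pm[\pi/2-\beta,\pi/2]\ \cup\ [\pi-\beta,\pi+\beta].
$$
The kernel $\psi(x)=-\log|2\sin(x/2)|$ has mean zero, so $U(\phi)=\int_G\psi(\phi-\theta)\,d\theta$. Since $\psi$ is convex on $(0,2\pi)$, the even continuous function $U$ attains its maximum on $G$. It is increasing on $[\pi-\beta,\pi]$ by its definition. It remains to consider $\phi=\pi/2-y$ with $0\le y\le\beta$.

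Let $\mu_\phi(d)$ be the measure of the part of $G$ within distance $d$ of $\phi$. We have $\mu_\pi(d)=\min\{2d,2\beta\}$ for $d\le\pi/2$, and $\mu_\pi(\pi/2+z)=2\beta+2z$ for $0\le z\le\beta$.

The arc of radius $\pi/2+z$ about $\phi$ is $[-y-z,\pi-y+z]$. Its negative part has length $y+z$, and its positive part meets $G$ in measure $\beta+(\beta-y+z)$. So $\mu_\phi(\pi/2+z)\le2\beta+2z$. Together with $\mu_\phi(d)\le\min\{2d,4\beta\}$ and monotonicity in $d$, this gives $\mu_\phi\le\mu_\pi$ everywhere. Since $\psi$ decreases with distance, $U(\phi)\le U(\pi)$. ∎

*Proof of Theorem 4.2.* A single factor has norm $(1+|\cos\theta_j|)/(\sigma+\cos\theta_j)$. This is smallest at $j=T/2-1$, where it equals the value $\rho_*$ in the theorem. Hence every order has $\rho_{\rm temp}\ge\rho_*\ge1/\sigma$.

For our triple, $j_t\equiv t-1$ when $t$ is odd and $j_t\equiv T/2+t-1$ when $t$ is even. Choose $\varepsilon=\varepsilon(\kappa)>0$ small. For $t\le\varepsilon T$ and large $T$, all the angles are close to $0$ or $\pi/2$, so every factor has norm less than one. Thus $\|Q_{0,v}\|\le\rho_*$ for $1\le v\le\varepsilon T$.

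In general, the first $v$ angles lie on at most three grids of spacing $2\pi/T$. Up to $O(1)$ points, they fill $J_{\pi v/T}$ if $v\le T/2$. If $v>T/2$, they fill $J_{\pi/2}$ and $J_{\pi v/T-\pi/2}$, counted with multiplicity. Compare the sums with integrals, using the truncation (9) with $q=T$. Lemma F.1 and the inequality $\sigma+\cos\theta\ge\frac{\sigma+1}2(1+\cos\theta)$ give
$$
\log\|Q_{0,v}\|\le-v\log\frac{\sigma+1}2+O_\kappa(\log T).
$$
For $v>\varepsilon T$ and large $T$, this is less than $\log\rho_*$. Hence $\rho_{\rm temp}=\rho_*$.

The last $2l$ steps consist of the index pairs $(T/2-1-2i,\ T-2i)$, $1\le i\le l$. As $i/T\to0$, the modulus of the product of such a pair at $\lambda_n$ tends to $(\kappa-1)^2/(\kappa+1)$. This exceeds one when $\kappa>3$. Taking $l=\lfloor\varepsilon'T\rfloor$ with small $\varepsilon'=\varepsilon'(\kappa)>0$ proves the last claim. ∎

## Appendix G. Proof of Theorem 5.1

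Constants in this appendix may depend on $K$. Let $\alpha=b/(2T)$ and
$$
P_L(z)=\prod_{t=0}^{L-1}\big(1-ze(t\alpha)\big).
$$
We first show that, for every convergent denominator $q=q_k$,
$$
\big|\log|P_q(z)|\big|\lesssim1\qquad\text{for }|z|\le\varrho:=e^{-1/q}. \tag{15}
$$

Let $g(x)=\log|1-\varrho e(x)|$ and $W_J(x)=\sum_{t<J}g(x+t\alpha)$. The derivative $g'$ is odd and has two monotone arcs per period. It satisfies $|g'(x)|\lesssim\min\{q,1/|x|\}$ for $|x|\le\frac12$.

Let $[g']_y$ denote $g'$ clipped to $[-y,y]$. Write $g'=\sum_{l\ge0}D_l$, where $D_0=[g']_1$ and $D_l=[g']_{2^l}-[g']_{2^{l-1}}$. Each $D_l$ has integral zero, variation $O(2^l)$, and support within $O(2^{-l})$ of the integers. It vanishes unless $2^l\lesssim q$.

Cut a window of length $J\le q$ as in (F3), using a single block if $J=q$. There are $O(\log(2+q2^{-l}))$ blocks of length at least $2^l$. By (F4), each contributes $O(2^l)$ to the sum of $D_l$. By (F2), the points in the remaining blocks are separated by $\gtrsim2^{-l}$, so only $O(1)$ of them lie in the support of $D_l$. Therefore
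$$
|W_J'|\lesssim\sum_{2^l\lesssim q}2^l\log(2+q2^{-l})\lesssim q\qquad(J\le q).
$$

It follows that
$$
W_q(x+J\alpha)-W_q(x)=W_J(x+\delta_k)-W_J(x)=O(1).
$$
Every point of the circle is within $2/q$ of some $J\alpha$ with $0\le J<q$. Since $|W_q'|\lesssim q$, the oscillation of $W_q$ is bounded. Its mean is zero, so (15) holds on $|z|=\varrho$. The maximum principle extends it to the disc.

For $|z|=1$, we have $|1-z|\le\varrho^{-1/2}|1-\varrho z|$. Thus (15) gives $|P_{q_k}|\lesssim1$ on the closed unit disc. By (F3),
$$
\max_{|z|\le1}|P_L(z)|\le(L+1)^{O(1)}\qquad(0\le L\le2T). \tag{16}
$$

Now take a window of length $1\le L\le T$ inside one period. Let $\theta$ be its first angle in (7), and put $z=-e^{-\tau+\mathrm i\theta}$. The angles advance by $2\pi\alpha$, so (2) shows that the modulus of the window product is
$$
e^{-\tau L}\,\frac{|P_L(e^{\mathrm i(\theta+\phi)})|\,|P_L(e^{\mathrm i(\theta-\phi)})|}{|P_L(z)|^2}.
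$$

Let $q$ be the least convergent denominator with $q\ge\max\{L,\sqrt\kappa\}$, or let $q=2T$ if there is none. Then $L\le q\lesssim L+N$. In the first case, (15) gives $|P_q(z)|\gtrsim1$. In the second, $P_q(z)=1-z^{2T}=1+e^{-2T\tau}\ge1$.

Since $P_q(z)=P_L(z)P_{q-L}(ze(L\alpha))$, the bound (16) gives $1/|P_L(z)|\le(L+N)^{O(1)}$. The window therefore has norm at most
$$
(L+N)^{O(1)}e^{-\tau L}\le N^{O(1)},
$$
where we used $\tau L\ge2\sqrt L$ when $L>N^2$.

A general window consists of full periods and at most two windows of this kind. This proves the first claim. The second follows from [10], applied to the denominator $2T$, and from (3). ∎
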